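# The Bouncy Particle Sampler without refreshment and its hidden symmetries

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bouncy Particle Sampler is studied without refreshment, for analytic confining potentials $U$ on $\mathbb R^d$ which have a non-degenerate local minimum and whose gradient direction extends meromorphically to $\mathbb C^d$. First, the process started at this minimum with a uniform velocity is shown to converge in total variation to its target if and only if the functions generated from $U$ by $(f,g)\mapsto\langle\nabla f,\nabla g\rangle$ have gradients spanning $\mathbb R^d$ at some point. Equivalently, $U$ must not be constant on the leaves of a local Riemannian foliation of positive dimension. Convergence then holds from every state outside a closed null set. Second, this condition is proven to hold whenever the Hessian at the minimum has simple eigenvalues. Rotational symmetry is shown to be the only obstruction to ergodicity for Gaussian targets, for product targets, and in dimensions $2$ and $3$. Finally, this last statement is disproved in every dimension $d\geqslant16$, by a strongly convex quartic potential built from the octonions.

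## 1. Introduction

The Bouncy Particle Sampler (BPS) [18, 5] is a Piecewise Deterministic Markov Process (PDMP) designed to sample from a distribution $\pi\propto \mathrm e^{-U}$ on $\mathbb R^d$. A particle moves along straight lines and is reflected, at random times, off the level sets of $U$. At unit speed, the generator is
$$\mathcal Af(x,v)=\langle v,\nabla_xf(x,v)\rangle+\langle v,\nabla U(x)\rangle_+\{f(x,R(x)v)-f(x,v)\},$$
where $R(x)$ is the reflection in the hyperplane $\nabla U(x)^\perp$. The target is $\mu=\pi\otimes\sigma$, where $\sigma$ is the uniform law on the sphere.

Durmus, Guillin and Monmarché [7] showed that the invariance of such a measure can be checked by a computation with the generator (see also [14]). We look for a computation that decides whether the process actually reaches $\mu$. The convergence results of [5, 6, 8] rely on added refreshments of the velocity, whose rate must be tuned (see the survey [3]). Without them the BPS can fail, as observed in [5] for the isotropic Gaussian: any one-parameter group of rotations preserving $U$ gives a conserved angular momentum. For the Zig-Zag process, Bierkens, Roberts and Zitt [4] proved that no refreshment is needed when $U$ is $\mathrm C^3$, grows fast enough and has a non-degenerate local minimum. For the BPS we know of no published criterion, and all Gaussian targets are sometimes listed among the failures [4, Section 1.1].

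It is natural to guess that symmetry is the only obstruction. We show that the relevant notion is more general, namely that of a Riemannian foliation. Set $\Gamma(f,g)=\langle\nabla f,\nabla g\rangle$ and let $r(U)$ be the maximal number of functionally independent functions among
$$U,\quad \Gamma(U,U),\quad \Gamma(U,\Gamma(U,U)),\quad \Gamma(\Gamma(U,U),\Gamma(U,U)),\quad\dots$$
Under the assumptions **A1**–**A2** below, which are those described in the abstract, *the BPS started at a non-degenerate local minimum with a uniform velocity converges to $\mu$ if and only if $r(U)=d$.*

The paper is organized as follows. Section 2 contains the definitions and the main result, Theorem 2. The necessity of the rank condition is treated in Section 3. In Section 4, a bracket condition is shown to make the law of the process absolutely continuous in the long run. These brackets are computed in Section 5 for velocities parallel to $\nabla U$. Section 6 is the core of the work: if the bracket condition fails, then all the Taylor coefficients of $U$ at the minimum are constant on the leaves of a single Riemannian foliation. Theorem 2 is proven in Section 7. Finally, Section 8 gives explicit criteria, which show in particular that a Gaussian target with distinct principal variances needs no refreshment. It also constructs, for $d\geqslant16$, a conservation law that comes from no symmetry.

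Several ideas are borrowed. Bracket conditions for PDMPs go back to [1, 2]. The field $\nabla\Gamma(f,g)$ is the symmetric product of $\nabla f$ and $\nabla g$, whose link with geodesically invariant distributions is known in the control of mechanical systems [16]. The Lie algebra generated by reflections in nearby mirrors was studied by Glutsyuk [11] when the mirrors can be chosen freely, and the rigidity of nested billiards in [10]. Here all the mirrors are prescribed by $U$. For the relation between Riemannian foliations and algebras of polynomials we refer to [17]. Our last example rests on the fact that the octonionic Hopf fibration is not given by a group action [9, 20].

### Notation and conventions

Throughout, $d\geqslant2$, $\mathsf M=\mathbb R^d\times\mathbb S^{d-1}$, and analytic means real analytic. We set
$$W=|\nabla U|^2,\qquad \Omega=\{W\neq0\},\qquad \mathrm n=\nabla U/|\nabla U|,\qquad R=\mathrm{Id}-2\,\mathrm n\mathrm n^{\mathrm T}\ \text{ on }\Omega .$$
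A gradient line is an integral curve of $\nabla U$. Null sets and singular parts refer to the Lebesgue measure. We often use that a non-zero analytic function on a connected manifold vanishes only on a null set.

## 2. The process and the rank of a potential

### Definitions and assumptions

The BPS $(X_t,V_t)_{t\geqslant0}$ is the PDMP on $\mathsf M$ with flow $(x,v)\mapsto(x+tv,v)$ which jumps from $(x,v)$ to $(x,R(x)v)$ at rate $\langle v,\nabla U(x)\rangle_+$. Its semigroup is denoted by $(P_t)_{t\geqslant0}$.

**A1.** *The potential $U$ is analytic on $\mathbb R^d$, tends to $+\infty$ at infinity, satisfies $\int(1+|\nabla U|)\mathrm e^{-U}<\infty$, and has a local minimum with positive definite Hessian.*

**A2.** *The ratios $\partial_iU/\partial_1U$ extend to meromorphic functions on $\mathbb C^d$.*

Condition **A2** holds when $U$ is a function of a polynomial, and when the density of $\pi$ extends meromorphically. This includes finite Gaussian mixtures, Student laws, and logistic or probit posteriors with a Gaussian prior. It is used only in Lemma 9.

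Under **A1** the process is non-explosive and $\mu$ is invariant. Indeed, [7, Section 9] gives the invariance for every positive refreshment rate, and the synchronous coupling of [7, Section 6] allows this rate to be sent to zero. We say that $\mu$ is *ergodic* if every bounded $f$ such that $P_tf=f$ a.e. for all $t$ is a.e. constant.

We place the minimum of **A1** at $0$, with $U(0)=0$. Near $0$ we write $U=\sum_{j\geqslant2}U_j$, where $U_j$ is a homogeneous polynomial of degree $j$. Let $0<\omega_1<\dots<\omega_k$ be the distinct eigenvalues of $A=\nabla^2U(0)$. Let $\rho_m(x)$ be the squared norm of the projection of $x$ on the $m$-th eigenspace. Then
$$U_2=\tfrac12\sum_m\omega_m\rho_m,\qquad \Gamma(U_2,\rho_m)=2\omega_m\rho_m. \tag{1}$$
By Vandermonde's determinant, a $\Gamma$-stable vector space containing $U_2$ therefore contains every $\rho_m$, and hence $|x|^2$.

**Definition 1.** Let $\mathcal F$ be a family of analytic functions on $\mathbb R^d$, and let $\langle\mathcal F\rangle$ be the smallest $\Gamma$-stable vector space containing it. Set $\mathcal H_x=\{\nabla f(x):f\in\langle\mathcal F\rangle\}$. The *rank* of $\mathcal F$ is $\max_x\dim\mathcal H_x$. We denote by $r(U)$ the rank of $\{U\}$ and by $r_*(U)$ the rank of $\{U_2,U_3,\dots\}$.

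The rank is attained on an open set $\mathsf O$ of full measure. Given a foliation of an open subset of $\mathbb R^d$, a function is *basic* if it is locally constant on the leaves. The foliation is *Riemannian* if basic functions are stable under $\Gamma$, which means that the leaves are locally equidistant.

By the chain rule, the level sets of $\langle\mathcal F\rangle$ form a Riemannian foliation of $\mathsf O$. Conversely, if $\mathcal F$ consists of basic functions for a Riemannian foliation of some open set, then its rank is at most the codimension of the leaves. Thus $r(U)<d$ if and only if $U$ is basic for a local Riemannian foliation with leaves of positive dimension.

For $\mathcal F=\{U_2,U_3,\dots\}$, we have $\nabla U(x)\in\mathcal H_x$ near $0$, hence on all of $\mathsf O$ by analyticity. It follows that $r(U)\leqslant r_*(U)$.

### Main result

**Theorem 2.** *Assume **A1**. Then $r(U)=d$ if and only if $r_*(U)=d$, and the following holds.*

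*(a) Suppose $r(U)=d$. There is an open set $\mathsf G\subset\mathsf M$ of full measure, containing $(0,v)$ for a.e. $v$ and $(x,\pm\mathrm n(x))$ for a.e. $x$, such that the singular part of $\delta_{(x,v)}P_t$ tends to zero for all $(x,v)\in\mathsf G$. If **A2** also holds, then $\mu$ is ergodic and*
$$\lim_{t\to\infty}\|\delta_{(x,v)}P_t-\mu\|_{\mathrm{TV}}=0\qquad\text{for all }(x,v)\in\mathsf G .$$

*(b) Suppose $r(U)<d$. There is a null subset of $\mathsf M$ which the process almost surely never leaves, and which contains $(0,v)$ for a.e. $v$ and $(x,\pm\mathrm n(x))$ for a.e. $x$.*

*In particular, under **A1**–**A2**, $(\delta_0\otimes\sigma)P_t\to\mu$ in total variation if and only if $r(U)=d$.*

**Example – Gaussian target.** If $U=U_2$, then $\langle U\rangle$ is spanned by $\rho_1,\dots,\rho_k$, so that $r(U)=k$. If $k=d$, then $\mu$ is ergodic. If $k<d$, an angular momentum is conserved and $\mu$ is not ergodic.

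## 3. Riemannian foliations as an obstruction

A line orthogonal to one leaf of a Riemannian foliation is orthogonal to all the leaves it meets. This classical fact traps the BPS.

**Proposition 3.** *Let $\mathcal F$ have rank $r<d$, and suppose that $\nabla U(x)\in\mathcal H_x$ for all $x\in\mathsf O$. Then*
$$\mathsf H=\{(x+sv,v):x\in\mathsf O,\ v\in\mathcal H_x\cap\mathbb S^{d-1},\ s\in\mathbb R\}$$
*is a null set, and the process started in $\mathsf H$ almost surely stays in $\mathsf H$.*

*Proof.* Let $x\in\mathsf O$ and $v\in\mathcal H_x$. Choose $f_1,\dots,f_r\in\langle\mathcal F\rangle$ whose gradients form a basis of $\mathcal H$ near $x$, and write $\frac12\nabla\Gamma(f_i,f_j)=\sum_l\gamma_{ij}^l\nabla f_l$. Solve
$$\dot x=\sum_ic_i\nabla f_i(x),\qquad \dot c_l=-\sum_{i,j}\gamma^l_{ij}(x)c_ic_j$$
from $x$ with initial velocity $v$. Then $\ddot x=0$, so $v\in\mathcal H_{x+sv}$ for small $s$.

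By analyticity, $v\wedge\nabla g_1\wedge\dots\wedge\nabla g_r$ vanishes on the whole line for all $g_i\in\langle\mathcal F\rangle$. Hence $v\in\mathcal H_{x+sv}$ whenever $x+sv\in\mathsf O$, which shows that $\mathsf H$ is null. The line meets $\mathsf O^{\mathrm c}$ in a discrete set. The next bounce therefore almost surely occurs in $\mathsf O$, where $R$ preserves $\mathcal H$. An induction on the bounces concludes. ∎

## 4. Bracket condition and regularization

We add a clock $\tau$ to the state. On $\Omega\times\mathbb R^d\times\mathbb R$, define
$$\mathcal T=\langle v,\nabla_x\rangle+\partial_\tau,\qquad \mathrm R(x,v,\tau)=(x,R(x)v,\tau),\qquad \mathcal T'=\mathrm R_*\mathcal T .$$
The flow of $\mathcal T'$ is $\mathrm R\circ\mathrm e^{t\mathcal T}\circ\mathrm R$. Both fields are tangent to $\mathsf M\times\mathbb R$, which has dimension $2d$. Let $\mathfrak g$ be the Lie algebra they generate. Its evaluation $\mathfrak g(x,v)$ does not depend on $\tau$.

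We call $(x,v)$ *regular* if $x\in\Omega$ and $\dim\mathfrak g(x,v)=2d$, and we set
$$\mathsf G=\{(x+sv,v):(x,v)\in\mathsf M\text{ regular},\ s\in\mathbb R\}.$$

A state is regular exactly when some $2d\times2d$ minor formed from iterated brackets is non-zero there. These minors are polynomials in $v$, in the entries of $R(x)$ and in their derivatives. They are homogeneous in $v$, because the map $(v,\tau)\mapsto(sv,\tau/s)$ multiplies $\mathcal T$ and $\mathcal T'$ by $1/s$. After multiplication by a power of $W$, they are analytic on $\mathbb R^{2d}$. In particular, regularity is unchanged when $v$ is multiplied by $s\neq0$, and the open set $\mathsf G$ is either empty or of full measure.

We use two classical facts on the Lie algebra generated by a family of analytic vector fields [15, Chapters 2–3].

- Its dimension is constant along the integral curves of these fields (Nagano).
- If it spans the tangent space at a point, then some composition of their flows, applied to this point, is a submersion in the time variables at some arbitrarily small times (Krener).

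**Proposition 4.** *Assume **A1**. For $(x,v)\in\mathsf G$, the mass of the singular part of $\delta_{(x,v)}P_t$ tends to zero as $t\to\infty$.*

*Proof.* Consider
$$\Phi_N(t_0,\dots,t_N)=\mathrm e^{t_N\mathcal T}\circ\mathrm R\circ\dots\circ\mathrm R\circ\mathrm e^{t_0\mathcal T}(x,v,0),$$
which is defined when the $N$ bounce positions lie in $\Omega$. By Krener's theorem, there is $N_0$ such that $\Phi_{N_0}$ has rank $2d$ at some point, with final position in $\Omega$. Appending zero times, we get for every $N\geqslant N_0$ a point $\mathbf t^*$ at which $\Phi_N$ has rank $2d$.

Let $L$ be a line of $\mathbb R^{N+1}$ through $\mathbf t^*$. Along an analytic curve meeting $\Omega$, the matrix $R$ and its derivatives are meromorphic functions of one variable, and $R$ is analytic since it is bounded. By induction, the bounce positions extend analytically along $L$ and lie in $\Omega$ off a discrete set, and $\mathrm d\Phi_N$ is meromorphic along $L$. The rank is thus $2d$ on $L$ off a discrete set. In polar coordinates around $\mathbf t^*$, we see that $\Phi_N$ is a submersion almost everywhere.

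Let $N_t$ be the number of bounces up to time $t$. The measure
$$\int_0^\infty\mathbb P\big((X_t,V_t,t)\in\cdot\,,\ N_t=N\big)\,\mathrm dt$$
is the image under $\Phi_N$ of an absolutely continuous measure. It is therefore absolutely continuous for $N\geqslant N_0$. So, for a.e. $t$, the singular mass is at most $\mathbb P(N_t<N_0)$.

This probability tends to zero, because $U\to\infty$ makes every waiting time finite. Finally, the singular mass is non-increasing in $t$, since $\mu$ is invariant. ∎

## 5. Brackets along gradient lines

Near a point of $\Omega$, choose analytic coordinates $(u,w)$ in which $u=U$ and $w_1,\dots,w_{d-1}$ are constant on gradient lines. Write $v=p\nabla U+\sum_i\eta_i\nabla w_i$. Then $(u,w,p,\eta)$ are canonical coordinates, and $\mathrm R$ only changes the sign of $p$. Moreover,
$$|v|^2-1=W(p^2-h),\qquad h=a-b(\eta,\eta),\qquad a=\frac1W,\qquad b_{ij}=\frac{\Gamma(w_i,w_j)}W .$$

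For functions of $(u,w,\eta)$, set $H_g=\partial_\eta g\cdot\partial_w-\partial_wg\cdot\partial_\eta$ and $\{g,g'\}=H_gg'$. Free transport is the Hamiltonian flow of $|v|^2/2$. Hence, in the chart $(u,w,\eta,\tau)$ of $\{|v|=1,\ p>0\}$,
$$\mathcal T=Wp\,\partial_u-\tfrac W2\mathcal Y,\qquad \mathcal T'=-Wp\,\partial_u-\tfrac W2\mathcal Y,\qquad \mathcal Y=H_h-2a\,\partial_\tau . \tag{2}$$
At each point of this chart, $\mathfrak g$ thus has the same evaluation as the Lie algebra generated by $\partial_u$ and $\mathcal Y$.

Let $\mathfrak l$ be the smallest vector space containing $h$ and stable under $\partial_u$ and $\{\cdot,\cdot\}$. It is spanned by polynomials in $\eta$ which are either even or odd, that is, of one of the forms
$$f+c(\eta,\eta)+O(|\eta|^4),\qquad Z\cdot\eta+O(|\eta|^3).$$
Let $\mathfrak l_0$ be the space of the functions $f(u,w)$ so obtained, and $\mathfrak l_1$ that of the fields $Z(u,w)$. At $\eta=0$, that is at $v=\mathrm n(x)$, the image of $\mathfrak g$ under the projection which forgets $\tau$ is
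$$\mathbb R\partial_u\oplus\{Z\cdot\partial_w:Z\in\mathfrak l_1\}\oplus\{\partial_wf\cdot\partial_\eta:f\in\mathfrak l_0\}. \tag{3}$$

Define
$$\mathcal V_x=\ker\mathrm dU(x)\cap\bigcap_{f\in\mathfrak l_0}\ker\mathrm df(x),$$
and let $\Pi(x)$ be the orthogonal projection on $\mathcal V_x$. By (3), $\mathcal V_x^\perp$ is spanned by $\nabla U(x)$ and by the vectors $\dot v$ such that $(0,\dot v,\dot\tau)\in\mathfrak g(x,\nabla U(x))$ for some $\dot\tau$. So $\mathcal V$ does not depend on the choice of $w$. Cramer's formulas also give an analytic function $\Delta\not\equiv0$ on $\mathbb R^d$, vanishing outside $\Omega$, such that on $\{\Delta\neq0\}$ the dimension of $\mathcal V$ is constant and $\Delta\Pi$ agrees with an analytic function on $\mathbb R^d$.

On this set, $\mathcal V$ is tangent to the foliation by the level sets of $U$ and $\mathfrak l_0$. The functions $U$ and $W=1/a$ are basic. Since $\Gamma(U,\cdot)=W\partial_u$ and $\mathfrak l_0$ is stable under $\partial_u$, the gradient flow preserves the foliation.

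We say that a function is *slow* on a gradient line if, on this line, it is a linear combination with constant coefficients of the functions $\partial_{w_l}\log W$, the derivatives being taken at fixed $u$. Each way in which the bracket condition can fail produces a slow function.

**Lemma 5.** *Let $\Delta(x)\neq0$. The following functions are slow on the gradient line through $x$, near $x$.*

*(a) The functions $\partial_{z_\nu}\Gamma(y_i,y_j)$, if $w=(y,z)$ and $\mathcal V$ is spanned by the $\partial_{z_\nu}$.*

*(b) The function $\Gamma(\theta\cdot w,\theta\cdot w)$, if $\mathcal V=\{0\}$ and $\theta\in\mathbb R^{d-1}$ is orthogonal to $\mathfrak l_1(x)$.*

*(c) The constant $1$, if $\mathcal V=\{0\}$, $\mathfrak l_1(x)=\mathbb R^{d-1}$ and $(x,\mathrm n(x))$ is not regular.*

*Proof.* A superscript $(m)$ stands for $\partial_u^m$. For an even element $g=f+c(\eta,\eta)+\cdots$ of $\mathfrak l$,
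$$-\tfrac12\{h^{(m)},g\}=b^{(m)}(\partial_wf,\eta)+c(\partial_wa^{(m)},\eta)+O(|\eta|^3). \tag{4}$$

(a) Take a further bracket with an even element $f'+\cdots$. This shows that
$$b^{(m)}(\partial_wf,\partial_wf')+c(\partial_wa^{(m)},\partial_wf')$$
belongs to $\mathfrak l_0$, so it does not depend on $z$. Neither do $f$, $f'$ and $a^{(m)}$. By the definition of $\mathcal V$, we can choose $f,f'$ such that $\partial_wf=\mathrm dy_i$ and $\partial_wf'=\mathrm dy_j$ at $x$. Differentiating in $z_\nu$ gives
$$\partial_{z_\nu}b^{(m)}_{ij}(x)=C\cdot\partial_wa^{(m)}(x),$$
with a vector $C$ independent of $m$. By analyticity in $u$, we get $\partial_{z_\nu}b_{ij}=C\cdot\partial_wa$ on the gradient line. Multiplying by the basic function $W$ gives the claim.

(b) Choose $f$ with $\partial_wf(x)=\theta$. The linear part of (4) vanishes at $x$ for $\eta=\theta$. Hence $b^{(m)}(\theta,\theta)=C\cdot\partial_wa^{(m)}$ at $x$ for all $m$, and we conclude as in (a).

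(c) The space (3) has dimension $2d-1$, so $\mathfrak g(x,\mathrm n(x))$ is the graph of a linear form on it. This graph contains the vectors
$$\mathcal Y^{(m)}=-\partial_wa^{(m)}\cdot\partial_\eta-2a^{(m)}\partial_\tau .$$
Hence $a^{(m)}=C\cdot\partial_wa^{(m)}$ at $x$ for all $m$, and we conclude as in (a). ∎

**Example – Gaussian target.** For $U=U_2$, the gradient lines are the curves $t\mapsto\mathrm e^{tA}x$, and $\nabla w_i(\mathrm e^{tA}x)=\mathrm e^{-tA}\nabla w_i(x)$. Therefore
$$\Gamma(w_i,w_j)(\mathrm e^{tA}x)=\langle\mathrm e^{-2tA}\nabla w_i(x),\nabla w_j(x)\rangle . \tag{5}$$
This function of $t$ either vanishes identically or blows up as $t\to-\infty$. The next section shows that slow functions behave in the opposite way.

## 6. Rigidity at a non-degenerate minimum

This section establishes the following result.

**Theorem 6.** *Assume **A1** and $r_*(U)=d$. Then $(x,\pm\mathrm n(x))$ is regular for a.e. $x$, and $(0,v)\in\mathsf G$ for a.e. $v$.*

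We zoom in on the minimum by setting
$$U^\varepsilon(x)=\varepsilon^{-2}U(\varepsilon x)=U_2+\varepsilon U_3+\varepsilon^2U_4+\cdots .$$
A dilation of $(x,\tau)$ transforms the fields $\mathcal T,\mathcal T'$ of $U^\varepsilon$ into constant multiples of those of $U$. For $\varepsilon>0$, the projection associated with $U^\varepsilon$ is therefore $\Pi^\varepsilon(x)=\Pi(\varepsilon x)$.

Fix $x_0$ at which neither $\rho_1$ nor the lowest-order Taylor term of $\Delta$ at $0$ vanishes. For $x$ near $x_0$ and small $\varepsilon>0$, we have $\Delta(\varepsilon x)\neq0$, so Lemma 5 applies to $U^\varepsilon$. Near $(x_0,0)$, the matrix $\Pi^\varepsilon(x)$ is an analytic function divided by a power of $\varepsilon$. Being bounded, it is analytic:
$$\Pi^\varepsilon=\Pi_0+\varepsilon\Pi_1+\varepsilon^2\Pi_2+\cdots .$$
Its range $\mathcal V^\varepsilon$ is integrable, is preserved by the gradient flow of $U^\varepsilon$, and has $U^\varepsilon$ and $W^\varepsilon=|\nabla U^\varepsilon|^2$ as basic functions. By continuity, this remains true at $\varepsilon=0$.

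By the Frobenius theorem, the hypersurface $\{U^\varepsilon=U_2(x_0)\}$ has local coordinates $w=(y,z)$, analytic also in $\varepsilon$, in which $\mathcal V^\varepsilon$ is spanned by the $\partial_{z_\nu}$. Extend them as constants along gradient lines, and let $t$ be the time of the gradient flow measured from this hypersurface. Both $(t,y,z)$ and $(u,y,z)$ are coordinate systems, and the fields $\partial_{z_\nu}$ are the same in both. We write $\partial_z$ for any one of them. If $\tilde\partial_l$ denotes the derivative in $w_l$ at fixed $t$, then
$$W^\varepsilon=\partial_tU^\varepsilon,\qquad \partial_{w_l}=\tilde\partial_l-\frac{\tilde\partial_lU^\varepsilon}{W^\varepsilon}\,\partial_t . \tag{6}$$

Two lemmas are needed before the proof of Theorem 6.

**Lemma 7.** *Fix $w$. Let $\psi^\varepsilon(t)=\varepsilon^j\psi_j(t)+O(\varepsilon^{j+1})$ be analytic in $(\varepsilon,t)$. Suppose that it is slow for $U^\varepsilon$ on the gradient line $w$, for all small $\varepsilon>0$. Then $\psi_j$ extends analytically to $\mathbb R$, and $\psi_j(t)\to0$ as $t\to-\infty$.*

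*Proof.* Let $\mathcal E_\gamma$ be the span of the functions $t^n\mathrm e^{\beta t}$ with $n\in\mathbb N$ and $\beta>\gamma$. The gradient line solves
$$\dot x=Ax+\sum_{i\geqslant1}\varepsilon^i\nabla U_{i+2}(x),$$
where the terms of the sum are at least quadratic in $x$. Solving order by order, we find that the components of each $\varepsilon$-coefficient of $x$ lie in $\mathbb R\mathrm e^{\omega_1t}+\mathcal E_{\omega_1}$, with coefficients analytic in $w$. As a formal series in $\varepsilon$, we thus have
$$U^\varepsilon=c(\varepsilon,w)\,\mathrm e^{2\omega_1t}\quad\text{modulo }\mathcal E_{2\omega_1}.$$
By (6),
$$\phi_l:=(W^\varepsilon)^2\partial_{w_l}\log W^\varepsilon=\partial_tU^\varepsilon\,\tilde\partial_l\partial_tU^\varepsilon-\tilde\partial_lU^\varepsilon\,\partial_t^2U^\varepsilon .$$
The terms in $\mathrm e^{4\omega_1t}$ cancel, so all the $\varepsilon$-coefficients of $\phi_l$ lie in $\mathcal E_{4\omega_1}$.

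By Lemma 12 in the appendix, $\varepsilon^N(W^\varepsilon)^2\psi^\varepsilon=\sum_lC_l(\varepsilon)\phi_l$ for some $N$ and some analytic functions $C_l$. Hence $(W^0)^2\psi_j\in\mathcal E_{4\omega_1}$. On the other hand, $W^0=\sum_m\omega_m^2\rho_m\geqslant c_0\,\mathrm e^{2\omega_1t}$ on the line, with $c_0>0$ because $\rho_1\neq0$ near $x_0$. The result follows. ∎

**Lemma 8.** *The foliation tangent to $\mathcal V^0$ is Riemannian, and all the $U_j$ are basic for it. Consequently, $r_*(U)\leqslant d-\dim\mathcal V$.*

*Proof.* Let $\mathcal B$ be the algebra of germs at $x_0$ of analytic functions which are basic for $\mathcal V^0$. We write $f\equiv g$ when $f-g\in\mathcal B$. Set
$$E_m=\tfrac12\Gamma(\rho_m,\cdot),\qquad E=\sum_mE_m=\langle x,\nabla\rangle,\qquad D=\Gamma(U_2,\cdot)=\sum_m\omega_mE_m .$$

**(1) Order zero.** By Lemmas 5(a) and 7, at $\varepsilon=0$ the function $\partial_z\Gamma(y_i,y_l)$ tends to zero as $t\to-\infty$. By (5), it is a combination of the $\mathrm e^{-2\omega_mt}$, so it vanishes. Moreover, $\Gamma(u,u)$ is basic and $\Gamma(u,y_i)=0$. Hence $\mathcal B$ is $\Gamma$-stable. By (1), it contains the $\rho_m$, so it is stable under the $E_m$.

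We now fix $j\geqslant1$, assume that $\Pi_i=0$ for $0<i<j$, and prove that $\Pi_j=0$. By induction this gives $\mathcal V^\varepsilon=\mathcal V^0$, hence $U^\varepsilon\in\mathcal B$ for all small $\varepsilon$, which is the claim.

**(2) The defect at order $j$.** Write $f\in\mathcal B$ as $F(u,y)$ in the coordinates at $\varepsilon=0$, and let $f^\varepsilon$ be the same function $F$ of the coordinates at $\varepsilon$. Let $\xi f$ be the coefficient of $\varepsilon^j$ in $f^\varepsilon(x)$. The map $\xi$ is linear, and $\xi U_2=U_{j+2}=:Q$.

If $g^\varepsilon=\sum_i\varepsilon^ig_i$ is any analytic family of basic functions for $\mathcal V^\varepsilon$, expanding $\Pi^\varepsilon\nabla g^\varepsilon=0$ gives
$$g_0,\dots,g_{j-1}\in\mathcal B,\qquad \Pi_0\nabla g_j=-\Pi_j\nabla g_0,\qquad\text{and hence}\quad g_j\equiv\xi g_0 . \tag{7}$$
Since $\Pi^\varepsilon(x)=\Pi(\varepsilon x)$, the function $x\mapsto f^{\varepsilon/s}(sx)$ is basic for $\mathcal V^\varepsilon$. So is its derivative at $s=1$, namely $(E-\varepsilon\partial_\varepsilon)f^\varepsilon$. Then (7) yields
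$$E\xi f-\xi Ef\equiv j\,\xi f . \tag{8}$$

For $f,g\in\mathcal B$, set
$$\Theta(f,g)=\Gamma(\xi f,g)+\Gamma(f,\xi g)-\xi\Gamma(f,g).$$
By (7) and the $\Gamma$-stability of $\mathcal B$,
$$\Pi^\varepsilon\nabla\Gamma(f^\varepsilon,g^\varepsilon)=\varepsilon^j\,\Pi_0\nabla\Theta(f,g)+O(\varepsilon^{j+1}).$$
Thus $\partial_z\Gamma(f^\varepsilon,g^\varepsilon)=\varepsilon^j\partial_z\Theta(f,g)+O(\varepsilon^{j+1})$. Applying the chain rule in the coordinates $(u,y)$, and using again that $\Gamma(u,u)$ is basic and $\Gamma(u,y_i)=0$, we get
$$\partial_z\Theta(f,g)=\sum_{i,l}\partial_{y_i}f\;\partial_{y_l}g\;\partial_z\Theta(y_i,y_l).$$

This identity has two consequences. First, $\Theta(U_2,f)\equiv0$, that is,
$$\Gamma(Q,f)+D\xi f-\xi Df\equiv0 . \tag{9}$$
Second, $\partial_z\Theta(y_i,y_l)\to0$ as $t\to-\infty$, by Lemmas 5(a) and 7. If $Df=\beta f$, then $\partial_{y_i}f=O(\mathrm e^{\beta t})$ by (6), since $\tilde\partial_iU_2/W^0$ is bounded for $t\leqslant0$. Therefore, after analytic continuation along each gradient line,
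$$Df=\beta f,\quad Dg=\beta'g\quad\Longrightarrow\quad\partial_z\Theta(f,g)=o\big(\mathrm e^{(\beta+\beta')t}\big)\quad\text{as }t\to-\infty . \tag{10}$$

**(3) The functions $Q$ and $\xi_m:=\xi\rho_m$ are basic.** From (1), (9) and the definition of $\Theta$,
$$2Q\equiv\sum_m\omega_m\xi_m,\qquad (D-2\omega_m)\xi_m\equiv-2E_mQ, \tag{11}$$
$$\Theta(\rho_m,\rho_l)\equiv2E_l\xi_m+2E_m\xi_l-4\delta_{ml}\,\xi_m . \tag{12}$$

Work modulo the sum of $\mathcal B$ and the space of homogeneous polynomials of degree $j+2$. There, (11) says that the $\omega_m\xi_m$ lie in distinct eigenspaces of $D$ and add up to zero. Each of them is thus zero. We may therefore replace every $\xi_m$ by a homogeneous polynomial of degree $j+2$ congruent to it.

Decompose these polynomials and $Q$ into joint eigenvectors of $E_1,\dots,E_k$, with eigenvalues $\alpha\in\mathbb N^k$ such that $\sum_m\alpha_m=j+2\geqslant3$. The corresponding projections are polynomials in the $E_m$, so they preserve congruences. Fix $\alpha$, set $\gamma=\sum_m\omega_m\alpha_m$, and keep the names $Q,\xi_m$ for the $\alpha$-components. Along a gradient line, their $z$-derivatives are multiples of $\mathrm e^{\gamma t}$.

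We claim that $\xi_m\equiv0$ if $\gamma\leqslant2\omega_m$. In this case, (10) and (12) give
$$(\alpha_m-1)\xi_m\equiv0,\qquad \alpha_l\xi_m+\alpha_m\xi_l\equiv0\quad\text{for }l\neq m .$$
This proves the claim unless $\alpha_m=1$. If $\alpha_m=1$, choose $l\neq m$ with $\alpha_l\geqslant1$, so that $\xi_l\equiv-\alpha_l\xi_m$. The second relation in (11), for $l$ and for $m$, becomes
$$(\gamma-2\omega_l)\xi_m\equiv2Q,\qquad(\gamma-2\omega_m)\xi_m\equiv-2Q .$$
Adding these gives $(\gamma-\omega_l-\omega_m)\xi_m\equiv0$. The factor is positive because the degree is at least $3$, and the claim follows.

Using the claim in (11), we obtain
$$\Big(1+\sum_{m:\,2\omega_m<\gamma}\frac{\omega_m\alpha_m}{\gamma-2\omega_m}\Big)Q\equiv0 .$$
Hence $Q\equiv0$, and then $\xi_m\equiv0$ for all $m$. As $\alpha$ was arbitrary, the original functions $Q$ and $\xi_m$ are basic.

**(4) Conclusion.** Let $f=y_i$, so that $Df=0$. By (9) and step (3), $D\xi f\equiv0$. Thus $\partial_z\xi f$ is constant along gradient lines. By step (3) and (8),
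$$\sum_m\Theta(f,\rho_m)\equiv2(E\xi f-\xi Ef)\equiv2j\,\xi f .$$
By (10), $\partial_z\xi f\to0$ as $t\to-\infty$. Therefore $\xi y_i\equiv0$.

By (7), $\Pi_j$ now vanishes on $\nabla U_2$ and on the $\nabla y_i$, which span $\ker\Pi_0$. So $\Pi_j=\Pi_j\Pi_0$, and $\Pi_j=\Pi_0\Pi_j$ by symmetry. The identity $(\Pi^\varepsilon)^2=\Pi^\varepsilon$ gives $\Pi_j=\Pi_0\Pi_j+\Pi_j\Pi_0=2\Pi_j$. Hence $\Pi_j=0$. ∎

*Proof of Theorem 6.* By Lemma 8, $\mathcal V=\{0\}$. Fix a gradient line $w$. At its point $t=0$, the space $\mathfrak l_1$ associated with $U^\varepsilon$ is spanned by vectors analytic in $\varepsilon$.

Suppose that these vectors do not have full rank over the field of meromorphic germs in $\varepsilon$. Then they are orthogonal to an analytic vector $\theta^\varepsilon$ with $\theta^0\neq0$. By Lemmas 5(b) and 7, at $\varepsilon=0$ we have $\Gamma(\theta^0\cdot w,\theta^0\cdot w)\to0$ as $t\to-\infty$, which contradicts (5).

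Thus $\mathfrak l_1$ spans $\mathbb R^{d-1}$ at this point for all small $\varepsilon>0$. By Lemma 7, the constant $1$ cannot be slow for all small $\varepsilon>0$. Lemma 5(c) then shows that $(x,\mathrm n(x))$ is regular for some $x$. By analyticity of the minors at $v=\nabla U(x)$, this holds for a.e. $x$.

For the second statement, choose such a point $x$ in a ball around $0$ on which $\nabla^2U\geqslant\omega_1/2$. Its gradient line $(x_t)_{t\leqslant0}$ stays in this ball, and the coordinates $(u,w)$ extend along it. The radial state $(x_t,x_t/|x_t|)$ has $p>0$, and its coordinate $\eta^t$ satisfies $|\sum_i\eta^t_i\nabla w_i(x_t)|\leqslant1$. Since
$$\frac{\mathrm d}{\mathrm ds}\nabla w_i(x_s)=-\nabla^2U(x_s)\nabla w_i(x_s),$$
we get $|\sum_i\eta_i^t\nabla w_i(x)|\leqslant\mathrm e^{\omega_1t/2}$. Hence $\eta^t\to0$ as $t\to-\infty$.

Regularity is an open condition, so the state above $x$ with coordinate $\eta^t$ is regular for $t$ negative enough. By (2) and Nagano's theorem, regularity is preserved along $\partial_u$. So $(x_t,x_t/|x_t|)$ is regular. By analyticity of the minors at $v=x$, almost every radial state is regular, and thus $(0,v)\in\mathsf G$ for a.e. $v$. ∎

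## 7. Convergence to equilibrium

It remains to exclude that a hypersurface of non-regular states, such as the lines tangent to a caustic, splits $\mathsf M$ into several invariant parts.

**Lemma 9.** *Assume **A1**–**A2** and $\mathsf G\neq\emptyset$. For a.e. $x$, the velocities $v$ such that $(x,v)$ is regular contain a connected subset of $\mathbb S^{d-1}$ of full measure.*

*Proof.* Let $\mathbb K$ be the field of meromorphic functions on $\mathbb C^d$. By **A2**, it contains the entries of $R$. The minors of Section 4 generate a non-zero ideal $J\subset\mathbb K[v]$. They are the components of the multivectors $Y_1\wedge\dots\wedge Y_{2d}$ with $Y_i\in\mathfrak g$. Taking Lie derivatives along $\mathcal T$ and images under $\mathrm R$ shows that $\mathcal TJ\subset J$ and $J\circ\mathrm R=J$.

Choose minors $Fn_1,\dots,Fn_q$ generating $J$, where $F$ is their greatest common divisor. All these polynomials are homogeneous. Since $\mathrm R$ is an involution, $F\circ\mathrm R=\pm F$. Since $F$ divides every $n_i\mathcal TF$, it divides $\mathcal TF$. Thus $\mathcal TF=\langle\kappa(x),v\rangle F$ with $\kappa\in\mathbb K^d$.

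Every divisor on $\mathbb C^d$ is principal [13]. We can therefore normalize $F$ so that its coefficients are entire and do not all vanish on a common hypersurface. By Gauss's lemma, $\kappa$ then has no pole. Along a complex line $s\mapsto(x+sv,v)$, the function $F$ is only multiplied by an exponential. Its divisor is thus the pull-back of a divisor on the manifold of affine lines of $\mathbb C^d$.

This manifold is the complement of a subvariety of codimension $2$ in the Grassmannian of lines of $\mathbb{CP}^d$. By the Remmert–Stein theorem [13], an analytic hypersurface extends across such a subvariety. Every effective divisor of the Grassmannian is cut out by a homogeneous polynomial in the Plücker coordinates [12], which here are $v$ and $x\wedge v$. Let $\Phi(x,v)$ be this polynomial.

The quotient $F/\Phi$ is holomorphic and zero-free for $v\neq0$, and homogeneous in $v$. By Hartogs' theorem it does not depend on $v$. Hence
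$$\mathcal T\Phi=0,\qquad \Phi\circ\mathrm R=\pm\Phi,$$
so that $\mathfrak g$ annihilates $\Phi$. Therefore $\Phi$ is locally constant on the regular states of $\mathsf M$. By analyticity it is a non-zero constant on $\mathsf M$, and $F$ has no zero on $\mathsf M$.

Having a non-constant common factor is a Zariski-closed condition on the coefficients of the $n_i$, and it fails over $\mathbb K$. It therefore fails at a.e. real $x$. For such $x$, the common zeros of the $n_i(x,\cdot)$ form an algebraic cone of dimension at most $d-2$. Its complement in $\mathbb S^{d-1}$ is connected, has full measure, and consists of regular velocities. ∎

The last step uses a theorem of Pichór and Rudnicki [19, Theorem 2]. Consider a strongly continuous Markov semigroup on $\mathrm L^1$ which, at some time, dominates a non-zero kernel operator. If it has a unique invariant density, and this density is positive a.e., then every density converges to it in $\mathrm L^1$.

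*Proof of Theorem 2.* Suppose first that $r(U)<d$. By Proposition 3 with $\mathcal F=\{U\}$, for a.e. $x$ the law of the process started at $(x,\mathrm n(x))$ is singular at all times. By Proposition 4 and Theorem 6, this forces $r_*(U)<d$. Since $r(U)\leqslant r_*(U)$, the two rank conditions are equivalent.

Now apply Proposition 3 to $\mathcal F=\{U_2,U_3,\dots\}$. For $x\in\mathsf O$, the space $\mathcal H_x$ contains $\nabla U(x)$ and $x$. Almost every line through $0$ meets $\mathsf O$. This proves (b).

Suppose next that $r(U)=d$. The first part of (a) follows from Theorem 6 and Proposition 4. Assume **A2**, and let $f$ be bounded with $P_tf=f$ a.e. for all $t$. For the stationary process,
$$\mathbb E_\mu\big[(f(X_t,V_t)-f(X_0,V_0))^2\big]=2\mu(f^2)-2\mu(fP_tf)=0 .$$
Considering the paths with no bounce gives $f(x+tv,v)=f(x,v)$ a.e. The paths with one bounce then give $f\circ\mathrm R=f$ a.e. on $\{\langle v,\nabla U\rangle>0\}$. Since $\mathrm R$ is an involution reversing this sign, the identity holds a.e. on $\mathsf M$.

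Thus $\mathcal Tf=\mathcal T'f=0$ in the sense of distributions, and $f$ is a.e. equal to a locally constant function on the regular states. By Lemma 9, $f(x,v)=g(x)$ a.e. for some $g$. Then $\mathcal Tf=0$ forces $g$ to be constant. So $\mu$ is ergodic, and it is the only absolutely continuous invariant probability measure.

The action of $(P_t)_{t\geqslant0}$ on densities is strongly continuous, because free transport is and the jump rate is locally bounded. By Proposition 4, the absolutely continuous part of the kernel $P_t$ is non-zero for large $t$. The theorem of Pichór and Rudnicki gives $\|\nu P_t-\mu\|_{\mathrm{TV}}\to0$ for every absolutely continuous law $\nu$. Proposition 4 extends this to $\nu=\delta_{(x,v)}$ for $(x,v)\in\mathsf G$. The last assertion follows by dominated convergence. ∎

## 8. Symmetries and hidden symmetries

If $U$ is invariant under the rotations generated by a vector field $K\neq0$, then $\langle K(x),v\rangle$ is conserved and $\mu$ is not ergodic. We first give cases in which nothing else can go wrong.

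**Corollary 10.** *Assume **A1**–**A2**.*

*(a) If $\nabla^2U(0)$ has simple eigenvalues, then $\mu$ is ergodic.*

*(b) If $U(x)=\sum_i\varphi_i(x_i)$, then $\mu$ is ergodic if and only if no two of the factors $\mathrm e^{-\varphi_i}$ are Gaussian with the same variance.*

*(c) If $d\leqslant3$, then $\mu$ is ergodic if and only if $U$ is not invariant under a one-parameter group of rotations.*

*In all these ergodic cases $r(U)=d$, so the convergence of Theorem 2(a) holds.*

*Proof.* Let $\mathcal H_x$ refer to $\{U_2,U_3,\dots\}$. In view of the remark above, it suffices to show that each stated condition implies $r_*(U)=d$.

(a) In an eigenbasis, $\rho_m=x_m^2$. These functions have independent gradients at a generic point.

(b) For $j\geqslant3$, write $U_j=\sum_ic_ix_i^j$. Iterating $\Gamma(U_j,\cdot)$ on $U_j$ shows that $\mathcal H_x$ contains the vectors $\big(x_i(c_ix_i^{j-2})^n\big)_i$ for all $n\geqslant1$. By Vandermonde's determinant, at a generic $x$ they span the coordinate vectors $\mathbf e_i$ with $c_i\neq0$. So $\mathbf e_i\in\mathcal H_x$ whenever $\varphi_i$ is not quadratic. By assumption, each eigenspace of $A$ contains at most one other coordinate vector, and it is supplied by $\nabla\rho_m$.

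(c) If $r_*(U)=1$, then $\mathcal H_x=\mathbb Rx$ and $U$ is radial. If $r_*(U)=d-1$, there is a polynomial field $K$ with coprime components such that $\mathcal H_x=K(x)^\perp$ for generic $x$. Set $L=\langle K(x),v\rangle$.

By the proof of Proposition 3, for generic $x$ the polynomial $\mathcal TL$ vanishes wherever $L$ does. By Gauss's lemma, $L$ divides $\mathcal TL$ in $\mathbb R[x,v]$. Since $\mathcal T$ lowers the degree in $x$, we get $\mathcal TL=0$. Thus $K$ is an infinitesimal isometry. It is orthogonal to $x$ and to $\nabla U$, so it generates rotations preserving $U$. For $d\leqslant3$, these two cases exhaust the possibilities with $r_*(U)<d$. ∎

Statement (c) does not extend to all dimensions.

**Theorem 11.** *For every $d\geqslant16$, there is a strongly convex polynomial $U$ of degree $4$ on $\mathbb R^d$, preserved by only finitely many isometries, for which the BPS has a non-constant polynomial conserved quantity on $\mathsf M$. In particular, $\mu$ is not ergodic.*

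*Proof.* View $x\in\mathbb R^{16}$ as a pair $(x_+,x_-)$ of octonions, and consider the Hopf map
$$q_0=|x_+|^2-|x_-|^2,\qquad (q_1,\dots,q_8)=2x_+x_- .$$
Write $q_i(x)=\langle S_ix,x\rangle$ with $S_i$ symmetric. These matrices satisfy [20]
$$S_iS_l+S_lS_i=2\delta_{il}\,\mathrm{Id},\qquad \sum_iq_i(x)^2=|x|^4,\qquad \sum_iq_i(x)S_ix=|x|^2x, \tag{13}$$
the last identity being obtained by differentiating the second.

Choose distinct numbers $c_0,\dots,c_8$ with $\sum_i|c_i-1|\leqslant1/3$, and set $Q_n=\sum_ic_i^nq_i^2$. On $\mathbb R^{16}\times\mathbb R^{d-16}$, define
$$U(x,x')=\tfrac12|x|^2+Q_1(x)+\tfrac12\sum_{l=1}^{d-16}(l+1)(x'_l)^2 .$$
Since $\nabla^2|x|^4\geqslant4|x|^2$ and $\|\nabla^2(q_i^2)\|\leqslant12|x|^2$, the function $Q_1$ is convex. Hence $U$ is strongly convex.

**(1) The conserved quantity.** Let $v$ denote the $\mathbb R^{16}$-component of the velocity, and set
$$I=|x|^2|v|^2-\sum_{i=0}^8\langle S_ix,v\rangle^2 .$$
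By (13),
$$\mathcal TI=2\Big\langle x,\ |v|^2v-\sum_iq_i(v)S_iv\Big\rangle=0 .$$
The nine vectors $S_ix$ are orthogonal and have norm $|x|$. So $I$ equals $|x|^2$ times the squared distance from $v$ to their span, and it is not constant on $\mathsf M$. By (13), this span contains $x$, and hence $\nabla_xU$. A bounce adds to $v$ a multiple of $\nabla_xU$, so it leaves $I$ unchanged.

**(2) The symmetry group.** The isometries preserving $U$ fix its minimizer, so they form a closed subgroup of the orthogonal group. Let $B$ be a skew-symmetric matrix in its Lie algebra. It commutes with $\nabla^2U(0)$, so it acts on $\mathbb R^{16}$ only, and its flow preserves $Q_1$.

Since $\Gamma(Q_1,Q_n)=16|x|^2Q_{n+1}$, this flow preserves all the $Q_n$. By Vandermonde's determinant it preserves each $q_i^2$, hence each $q_i$. So $B$ commutes with all the $S_i$.

The Clifford algebra on eight generators is simple of dimension $256$. Therefore $S_1,\dots,S_8$ generate all $16\times16$ matrices, and $B$ is scalar on $\mathbb R^{16}$. Being skew-symmetric, it vanishes. The group is compact and discrete, hence finite. ∎

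Three questions are left open. We do not know whether **A2** can be removed from Theorem 2(a). For $d\geqslant4$, we do not know whether $r(U)<d$, which prevents convergence from the minimum, always makes $\mu$ non-ergodic as well. Finally, we do not know whether $16$ is the smallest dimension in which a hidden symmetry exists.

## Appendix A. On linear dependence with an analytic parameter

**Lemma 12.** *Let $\phi_1,\dots,\phi_q$ and $\psi$ be analytic functions of $(\varepsilon,t)$ on a rectangle around $(0,0)$. Suppose that $\psi(\varepsilon,\cdot)$ lies in the span of the $\phi_l(\varepsilon,\cdot)$ for all small $\varepsilon>0$. Then $\varepsilon^N\psi=\sum_lC_l(\varepsilon)\phi_l$ for some $N\in\mathbb N$ and some functions $C_l$ analytic near $0$.*

*Proof.* If all the $\phi_l$ vanish, so does $\psi$. Otherwise, let $s$ be maximal such that, after relabelling, $\delta(\varepsilon)=\det(\phi_l(\varepsilon,t_i))_{l,i\leqslant s}$ is not identically zero for some $t_1,\dots,t_s$. For small $\varepsilon>0$, the functions $\phi_1,\dots,\phi_s$ then form a basis of the span. Cramer's rule at the points $t_i$ gives $\delta\psi=\sum_{l\leqslant s}\tilde C_l\phi_l$, with $\tilde C_l$ analytic in $\varepsilon$. Finally, $\delta$ is a power of $\varepsilon$ times an analytic function which does not vanish at $0$. ∎
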